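# ONE SAMPLE PER REQUEST AND A SLIGHTLY LARGER FLEET MAKE ONLINE DISPATCH AND $k$-SERVER CONSTANT-COMPETITIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online dispatch: a fleet based at one depot must serve each point-to-point request before the next is revealed, and the goal is to minimize the total distance driven. The $k$-server problem is a special case. Suppose the requests are drawn independently from unknown, possibly non-identical distributions, and we are given a *single sample* from each. For every metric space and every $\varepsilon\in(0,1]$, we give a polynomial-time algorithm with $\lceil(1+\varepsilon)m\rceil$ vehicles whose expected cost is $\mathcal O(\varepsilon^{-4}\log^2(2/\varepsilon))$ times the expected offline optimum with $m$ vehicles. Known lower bounds rule out a constant ratio if either the samples or the extra vehicles are removed. We extend the result to adversarial sequences of which a random constant fraction is shown in advance, and to samples from inaccurate distributions.

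## 1 INTRODUCTION

Online routing systems usually have historical data, but rarely enough to estimate a separate demand distribution for every moment of the day. It is therefore natural to ask what a single past day is worth. Anonymous (2026) gave an answer for the Online Stacker Crane problem, in which an arriving request may be inserted anywhere in a planned route. With one sample from each request distribution, they obtain a competitive ratio of 3.5 for one vehicle and 4 for a fleet. Their algorithm builds a *backbone* route on the samples and serves each real request by an excursion from it.

Insertion is possible only while the route has not yet been driven. In ride-hailing and similar services, a vehicle must be sent to each request when it arrives. We call this the *Online Dispatch problem*. When every source equals its destination, it is the $k$-server problem (Manasse et al., 1990), with $k$ equal to the fleet size $m$.

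Two lower bounds constrain this problem. First, extra vehicles alone do not give a constant ratio. On worst-case inputs, every randomized algorithm has ratio $\Omega(\log\log m)$ against $m$ offline vehicles, however large its own fleet is (Bienkowski et al., 2020). Second, distributional knowledge alone does not give a constant ratio. With exactly $m$ vehicles, a known uniform distribution already forces $\Omega(\log m)$.

We show that small amounts of both resources suffice in every metric space. The difficulty is one of timing. In the insertion model, a nearby sample is always a usable anchor. In dispatch, the vehicle that visited that sample may have left. Such absences occur at all distance scales, and bounding each scale separately loses a factor equal to the number of scales. Our main tool is a geometric lemma that bounds all scales together.

### 1.1 Our Contributions

Let $C_\varepsilon=\varepsilon^{-4}\log^2(2/\varepsilon)$. All upper bounds below use $\lceil(1+\varepsilon)m\rceil$ vehicles, start from a common depot, and compare total distance with the offline optimum for $m$ vehicles.

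- **Constant ratio from one sample.** For independent requests, with one sample from each distribution, we achieve an expected competitive ratio of $\mathcal O(C_\varepsilon)$ in polynomial time (Theorem 1). The ratio does not depend on the fleet size, the number of requests, the metric, or the distributions.
- **Adversarial sequences.** Suppose an arbitrary sequence is fixed, and each request is shown in advance, with its index, independently with probability $p$. The same algorithm is $\mathcal O(C_\varepsilon/p)$-competitive (Theorem 2). Thus the lower bound of Bienkowski et al. (2020) disappears once a random constant fraction of the input is known.
- **Inaccurate samples.** If the samples come independently from the wrong distributions, the expected cost grows by $\mathcal O(C_\varepsilon)$ times the total Wasserstein error. The algorithm can also be kept within a constant factor of any given online algorithm (Theorem 3).

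We do not determine the optimal dependence on $\varepsilon$; the lower bound is only logarithmic (Proposition 1). Our algorithm always uses at least $m+1$ vehicles, and we prove no upper bound for exactly $m$.

**Outline.** Section 3 presents the algorithm and the lemmas behind its guarantee. Section 4 treats adversarial sequences and inaccurate samples. All proofs are in the appendices.

### 1.2 Related Work

**Servers and Resource Augmentation.** The worst-case randomized ratio for $k$-server is $\Omega(\log^2k)$ (Bubeck et al., 2023), and a recent preprint gives a matching upper bound (OpenAI, 2026). With $(1+\varepsilon)k$ servers, constant ratios are known for paging (Sleator & Tarjan, 1985; Young, 1991) and bounded-depth trees (Bansal et al., 2019). Bienkowski et al. (2020) showed that they are impossible on general metrics. Our objective is that of the "easy" $k$-taxi problem. We do not treat the "hard" version, which counts only empty driving (Coester & Koutsoupias, 2019).

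**Stochastic $k$-Server.** The closest work is by Dehghani et al. (2017), who consider *known* independent distributions and compare with the best *online* policy. They obtain a factor of 3 on the line and $\mathcal O(\log|\mathcal V|)$ on a general metric $\mathcal V$. They also show that precomputed schedules with excursions suffice, and that point-to-point requests reduce to server requests. We use both ideas. Deng et al. (2020) round related relaxations through network flows and ask for a constant approximation on general metrics. Two recent preprints obtain an $\mathcal O(\log k)$ ratio against the offline optimum for i.i.d. requests from a known distribution (arXiv:2612.11992; arXiv:2612.20155). We know of no earlier constant ratio for dispatch on general metrics in the single-sample model.

**Sample-Augmented Algorithms.** Solving a sampled instance and augmenting it online appears in Garg et al. (2008), and Gupta et al. (2024) treat covering problems with one sample per distribution. From Anonymous (2026) we take the backbone, the exchange of a request with its sample, and the idea of charging a request to an adjacent leg of an optimal route. Their benchmark may reorder requests and ours may not, so the two sets of ratios are not comparable. Models that reveal a random part of an adversarial input are studied by Kaplan et al. (2020), Argue et al. (2022), and Hebbar et al. (2026).

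**Related Techniques.** We stabilize the offline optimum by bagging (Breiman, 1996; Soloff et al., 2024) and use a leave-one-out argument (Bousquet & Elisseeff, 2002). Our rounding starts from the filtering idea of Lin & Vitter (1992). Our geometric lemma is inspired by the analyst's traveling salesman theorem (Jones, 1990), particularly the split between bent arcs and multiple strands in Schul (2007) and David & Schul (2019). We do not invoke those theorems.

## 2 PRELIMINARIES

**Metric and requests.** Let $(\mathcal V,d)$ be a finite metric space with a depot $o$. No bound depends on $|\mathcal V|$. The input is a sequence $R=(R_1,\dots,R_n)$ of known length, where $R_i=(s_i,t_i)$.

**Online problem.** All vehicles start at $o$. When $R_i$ arrives, the algorithm chooses a vehicle, which drives to $s_i$ and then to $t_i$. After the last request, all vehicles return to $o$. The cost ALG is the total distance driven. We allow repositioning between requests, since such moves can be shortcut at no extra cost.

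Let $\mathrm{OPT}(R)$ be the minimum offline cost with $m$ vehicles, each serving its requests in arrival order. Dropping the final return changes any cost by at most a factor of 2.

**Single-sample model.** Request $R_i$ is drawn from an unknown distribution $\mathcal P_i$. The algorithm first receives samples $R_i'=(s_i',t_i')\sim\mathcal P_i$ for all $i$. All $2n$ draws are independent. The expected competitive ratio is $c$ if $\mathbb E[\mathrm{ALG}]\le c\,\mathbb E[\mathrm{OPT}(R)]$.

**Schedules.** A *route* is a map $\gamma:\{0,\dots,n+1\}\to\mathcal V$ with $\gamma(0)=\gamma(n+1)=o$. Its length is $|\gamma|=\sum_\tau d(\gamma(\tau),\gamma(\tau+1))$. A *schedule* $A$ is a finite collection of routes, and $|A|$ is their total length. We write $d(x,A_\tau)=\min_{\gamma\in A}d(x,\gamma(\tau))$. A function $f(x,\tau)\ge0$ is *Lipschitz* if $|f(x,\tau)-f(y,\tau)|\le d(x,y)$ for all $x,y,\tau$.

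**Offline solutions.** A *data set* is a family of points $X=(x_i)_{i\in I}$ with $I\subseteq[n]$. For $S\subseteq I$, let $A^X(S)$ be a shortest schedule of $m$ routes with a vehicle at $x_i$ at time $i$ for every $i\in S$. It can be computed by minimum-cost flow (Chrobak et al., 1991).

We take this schedule to be lazy. Each $i\in S$ is assigned to one vehicle, and a vehicle moves only at its assigned times and at time $n+1$. Thus each $i\in S$ has one incoming and one outgoing move. Ties are broken by a fixed rule that sees only $(i,x_i)_{i\in S}$.

Let $\Lambda(X)=|A^X(I)|$. Writing $s=(s_1,\dots,s_n)$, the triangle inequality gives

$$|A^X(S)|\le\Lambda(X),\qquad d(o,x_i)\le \Lambda(X),\qquad \Lambda(s)\le\mathrm{OPT}(R).$$

Also $\sum_i d(s_i,t_i)\le\mathrm{OPT}(R)$. A *$\theta$-subsample* of $I$ keeps each index independently with probability $\theta$. We fix $K=10^4$, and $\mathcal O(\cdot)$ hides only absolute constants.

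## 3 DISPATCHING WITH RELIABLE SAMPLES

### 3.1 Algorithm via Subsampling

An optimal schedule for the samples may exploit accidental gaps in demand. We therefore solve many sparse subsamples and keep only what almost all of their solutions agree on. Whenever almost all of them have a vehicle near a point, the backbone will have one there too.

**Algorithm 1** Subsample, Merge, and Dispatch

> **Input:** A data set $X=(x_i)_{i\in I}$. In the single-sample model, $I=[n]$ and $x_i=s_i'$.
>
> **Phase 1: Building the backbone**
> 1. Set $\alpha=1/\lceil10/\varepsilon\rceil$ and $\theta=\alpha/3$. Let $N$ be the least positive multiple of $1/\alpha$ with $N\ge\ln n/(2\theta^2)$.
> 2. Draw independent $\theta$-subsamples $S_1,\dots,S_N$ of $I$, and compute $A^j=A^X(S_j)$.
> 3. Merge $A^1,\dots,A^N$ into one schedule $Y$ using Lemma 1.
>
> **Phase 2: Dispatching**
>
> 4. When $R_i$ arrives, move the fleet to its positions in $Y$ at time $i$. Send the vehicle closest to $s_i$ to $s_i$, then to $t_i$, and then back.

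By the triangle inequality,

$$\mathrm{ALG}\le|Y|+2\sum_i d(s_i,Y_i)+2\sum_i d(s_i,t_i).\tag{1}$$

### 3.2 Analysis of Algorithm 1

We measure agreement among the subsample solutions by two radii, one empirical and one exact.

**Definition 1 (Coverage Radii).** The *empirical radius* $u(x,\tau)$ is the least $r$ such that at least $(1-\alpha)N$ of the schedules $A^j$ satisfy $d(x,A^j_\tau)\le r$. For a $\theta$-subsample $S$, the *ideal radius* is

$$h^X(x,\tau)=\max\{r:\Pr[d(x,A^X(S)_\tau)\ge r]\ge\theta\}.$$

Both radii are quantiles of Lipschitz functions and are therefore Lipschitz. We first show that one slightly larger fleet can attain the empirical radius everywhere, up to a constant.

**Lemma 1 (Merging).** *Let $A^1,\dots,A^N$ be schedules of $m$ routes with average length $\bar\Lambda$. Suppose $0<\alpha\le1/10$ and $\alpha N$ is an integer. In polynomial time one can find a schedule $Y$ of $\lceil m/(1-5\alpha)\rceil$ routes such that*

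$$|Y|=\mathcal O(\bar\Lambda/\alpha^2)\qquad\text{and}\qquad d(x,Y_\tau)=\mathcal O(u(x,\tau))\quad\text{for all }x\in\mathcal V,\ \tau\in[n].$$

Next, the ideal radii of the data points are small in total, although each point is absent from most subsamples.

**Lemma 2 (Total Ideal Radius).** *For every data set $X$ and $0<\theta\le1/4$,*

$$\sum_{i\in I}h^X(x_i,i)=\mathcal O\big(\theta^{-4}\log^2(1/\theta)\big)\,\Lambda(X).$$

Finally, a new point behaves almost as if it had been in the data. Let $X[i\leftarrow z]$ be $X$ with entry $i$ set to $z$, adding $i$ to $I$ if necessary.

**Lemma 3 (Stability).** *For fixed $X$, $i\in[n]$ and $z\in\mathcal V$, the subsamples of Algorithm 1 satisfy*

$$\mathbb E[u(z,i)]\le h^{X[i\leftarrow z]}(z,i)+\frac{d(z,o)+\Lambda(X)}{n}.$$

These three lemmas give our main result.

**Theorem 1.** *For Online Dispatch with independent requests and one sample from each distribution, and for every $\varepsilon\in(0,1]$, Algorithm 1 uses at most $\lceil(1+\varepsilon)m\rceil$ vehicles and satisfies*

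$$\mathbb E[\mathrm{ALG}]=\mathcal O(C_\varepsilon)\,\mathbb E[\mathrm{OPT}(R)].$$

*Its running time is polynomial in $n$, $m$ and $1/\varepsilon$, given access to distances.*

The need for extra vehicles follows from the classical paging lower bound (Young, 1991), which we restate for our model.

**Proposition 1.** *With $m'\ge m$ vehicles, no algorithm has a ratio below $\frac12\ln\big(1+\frac{m}{2(m'-m+1)}\big)$ on all instances, even for i.i.d. requests from a known distribution.*

### 3.3 Charging Vacancies to Travel

Lemmas 1 and 2 rest on one geometric fact. Consider a location that the fleet leaves and later returns to. We show that all such events, at all scales, can be represented by empty balls whose radii sum to a constant times the distance driven.

**Definition 2 (Peak).** Let $A$ be a schedule, and let $f$ be Lipschitz with $f(x,\tau)\le d(x,A_\tau)$ everywhere. A triple $(x,a,b)$ with $a\le b$ is a *peak* of *height* $H=\max_{a\le\tau\le b}f(x,\tau)$ if $H>0$ and both $d(x,A_a)$ and $d(x,A_b)$ are at most $H/K$.

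**Lemma 4 (Vacancy Lemma).** *There is a set $\mathcal E$ of pairs $(y,\tau)$ such that $\sum_{(y,\tau)\in\mathcal E}f(y,\tau)=\mathcal O(|A|)$, and every peak $(x,a,b)$ of height $H$ has some $(y,\tau)\in\mathcal E$ with*

$$a\le\tau\le b,\qquad d(x,y)\le f(y,\tau)/4,\qquad H\le2f(y,\tau).$$

We apply it to random schedules in the following form.

**Lemma 5 (Window Lemma).** *Let $A$ be a random schedule and $\beta>0$. Let $f$ be a deterministic Lipschitz function with $\Pr[d(x,A_\tau)\ge f(x,\tau)]\ge\beta$ for all $x,\tau$. Consider a fixed finite family of* windows. *Each has a point $x$, times $a\le c\le b$, a weight $\lambda\ge0$, and a size $\rho$ with $0<\rho\le f(x,c)$. Suppose that:*

1. *For each window, with probability at least $1-\beta/2$, the schedule $A$ has a vehicle within $\rho/K$ of $x$ both at some time in $[a,c]$ and at some time in $[c,b]$.*
2. *For all $y,\tau$ and $0<\Delta\le f(y,\tau)$, the windows with $\tau\in[a,b]$, $d(x,y)\le\Delta/4$ and $\rho\le2\Delta$ have total $\lambda\rho$ at most $W\Delta$.*

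*Then the sum of $\lambda\rho$ over all windows is $\mathcal O(W/\beta)\,\mathbb E|A|$.*

## 4 ROBUSTNESS TO ADVERSARIAL REQUESTS AND INACCURATE SAMPLES

Lemmas 1–3 hold for arbitrary data sets. The single-sample assumption is needed only to exchange a request with its sample, and another source of symmetry can replace it.

**Theorem 2.** *Fix any sequence $R$ and $p\in(0,1]$. Suppose each request is shown in advance, together with its index, independently with probability $p$. Run on the sources of the shown requests, Algorithm 1 uses at most $\lceil(1+\varepsilon)m\rceil$ vehicles and satisfies*

$$\mathbb E[\mathrm{ALG}]=\mathcal O(C_\varepsilon/p)\,\mathrm{OPT}(R).$$

Now return to independent requests, but let $R_i'$ be drawn from some other distribution $\mathcal P_i'$, still independently of all other draws. Let $\eta_i$ be the Wasserstein distance between the source distributions of $\mathcal P_i$ and $\mathcal P_i'$, that is, the minimum expected distance over their couplings. Let $\eta=\sum_i\eta_i$. The algorithm does not know $\eta$.

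**Theorem 3.** *In this setting, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{ALG}]=\mathcal O(C_\varepsilon)\big(\mathbb E[\mathrm{OPT}(R)]+\eta\big).$$

*Moreover, it can be combined with any online algorithm that uses at most $\lceil(1+\varepsilon)m\rceil$ vehicles. The combination uses the same fleet and, on every input, pays at most 16 times the smaller of the two costs.*

The second statement is a standard doubling combination (cf. Fiat et al., 1994). It preserves any worst-case guarantee up to a constant, even when the samples are arbitrary.

## A PROOFS OF THE VACANCY AND WINDOW LEMMAS

### A.1 Proof of Lemma 4

We select representative peaks and place them in a metric that separates visits made before and after a vacancy. Each representative then yields either a route that doubles back or three separated arcs in a small region. Both cases are bounded by telescoping arguments.

**Step 1: Selecting peaks.** For each peak $P=(x_P,a_P,b_P)$, fix a time $\tau_P$ at which its height $H_P$ is attained. Since $f(x_P,\cdot)\le H_P/K$ at both ends, $a_P<\tau_P<b_P$. The *level* of $P$ is the integer $j$ with $2^j\le H_P<2^{j+1}$.

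Scan the peaks of each level $j$ in nondecreasing order of $\tau_P$. Retain $P$ unless an already retained peak $P'$ of that level satisfies

$$\tau_{P'}\in[a_P,b_P]\quad\text{and}\quad d(x_P,x_{P'})\le2^j/4.$$

Let $\mathcal E$ consist of the pairs $(x_P,\tau_P)$ of the retained peaks. Every peak then has a pair in $\mathcal E$ with the three required properties. It remains to show that the retained heights sum to $\mathcal O(|A|)$.

From now on, all peaks are retained ones. At level $j$ we write $\rho=2^j$ and $r=\rho/50$. Note that $H_P/K\le r/100$.

**Step 2: A metric on the routes.** Embed $\mathcal V$ isometrically in $\ell_\infty^{|\mathcal V|}$, and interpolate each route linearly between integer times. Prepend to each route $\gamma$ a straight segment of length $|\gamma|$ that ends at $o$ and is traversed during $[-1,0]$. The extended routes have total length $2|A|$.

Let $\Gamma$ be the set of pairs $(\gamma,\sigma)$ with $\gamma\in A$ and $\sigma\in[-1,n+1]$. The *position* of $(\gamma,\sigma)$ is $\gamma(\sigma)$. For $U\subseteq\Gamma$, let $\operatorname{diam}U$ be the diameter of its set of positions. Define

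$$\varphi_P(\gamma,\sigma)=\mathbf 1[\sigma>\tau_P]\cdot\big(H_P-\|\gamma(\sigma)-x_P\|\big)_+ .$$

For $v,w\in\Gamma$, let $D(v,w)$ be the maximum of the distance between their positions and of $|\varphi_P(v)-\varphi_P(w)|$ over the peaks $P$ of all levels. This is a pseudometric. It has three properties.

**(D1)** *For two points of one route, $D$ is at most the diameter of the arc between them.*

If both times are on the same side of $\tau_P$, then $\varphi_P$ changes by at most the distance between the positions. Otherwise the times satisfy $\sigma\le\tau_P<\sigma'$. Since $\|\gamma(\tau_P)-x_P\|\ge H_P$, the change is at most $\|\gamma(\sigma')-\gamma(\tau_P)\|$. This proves (D1).

For each peak $P$, choose $v_P=(\gamma,a_P)$ and $w_P=(\gamma',b_P)$ with positions within $r/100$ of $x_P$.

**(D2)** *$D(v_P,w_P)\le3\rho$.*

The two positions are within $r/50$ of each other, which handles every $P'$ with $\tau_{P'}\notin[a_P,b_P)$. If $\tau_{P'}\in[a_P,b_P)$, then $\varphi_{P'}(v_P)=0$. Since $f$ is Lipschitz,

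$$H_{P'}=f(x_{P'},\tau_{P'})\le f(x_P,\tau_{P'})+d(x_P,x_{P'})\le H_P+d(x_P,x_{P'}).$$

Hence $\varphi_{P'}(w_P)\le H_P+r/100\le3\rho$, proving (D2).

**(D3)** *Distinct peaks $P,P'$ of the same level satisfy $D(v_P,v_{P'})\ge10r$.*

Suppose $P'$ was scanned first. If $d(x_P,x_{P'})>\rho/4$, the positions are at least $\rho/4-r/50\ge10r$ apart. Otherwise, since $P$ was retained and $\tau_{P'}\le\tau_P<b_P$, we have $\tau_{P'}<a_P$. Then $\varphi_{P'}(v_P)\ge\rho-\rho/4-r/100\ge10r$, while $\varphi_{P'}(v_{P'})=0$. This proves (D3).

**Step 3: Hairpins and forks.** Fix $P$, and write $a=a_P$, $v_P=(\gamma,a)$ and $w_P=(\gamma',b_P)$. Define three arcs. Each stops when its distance from its starting position first equals $r$.

- The *outgoing arc* follows $\gamma$ forward from $v_P$.
- The *incoming arc* follows $\gamma$ backward from $v_P$.
- The *returning arc* follows $\gamma'$ backward from $w_P$.

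At time $\tau_P$, every route is at least $\rho$ from $x_P$. So the outgoing arc exists and lies before $\tau_P$, and the returning arc exists and lies after $\tau_P$. It also follows that $|\gamma|\ge2r$. Thus one endpoint of the prepended segment is at least $r$ from $\gamma(a)$, and the incoming arc exists.

Call $P$ a *hairpin* if there are times $\sigma$ on the incoming arc and $\sigma'$ on the outgoing arc with

$$\|\gamma(\sigma)-\gamma(a)\|\ge r/2\quad\text{and}\quad\|\gamma(\sigma)-\gamma(\sigma')\|\le r/10.$$

Otherwise call $P$ a *fork*.

**Step 4: Bounding hairpins.** Fix a route $\gamma$ and consider the hairpins whose points $v_P$ lie on it. For each, choose an interval $[\sigma,\sigma']$ as above. On this interval, $\gamma$ stays within $r$ of $\gamma(a)$. Intervals of the same level are disjoint, since otherwise (D1) would give $D(v_P,v_{P'})\le4r$, contradicting (D3).

Fix a residue class of levels modulo 8 and process its levels in increasing order. We maintain a curve $\tilde\gamma$, initially $\gamma$. At each level, on each hairpin interval, replace $\tilde\gamma$ by the straight segment from $\tilde\gamma(\sigma)$ to $\tilde\gamma(\sigma')$.

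Let $e=\sup\|\tilde\gamma-\gamma\|$ just before a level is processed. Each new segment lies within $r+e$ of the corresponding $\gamma(a)$, so this level increases $e$ by at most $2r$. Summing over the earlier levels gives

$$e\le2r(2^{-8}+2^{-16}+\cdots)<r/100.$$

We have $\|\gamma(\sigma')-\gamma(a)\|\ge2r/5$. Each replacement therefore shortens $\tilde\gamma$ by at least

$$(r/2-2e)+(2r/5-2e)-(r/10+2e)\ge r/2.$$

The total shortening cannot exceed the initial length. Summing over the eight classes and all routes, the hairpin heights total $\mathcal O(|A|)$.

**Step 5: Bounding forks.** For $\delta>0$, let $\mu(\delta)$ be the infimum of $\sum_U\operatorname{diam}U$ over finite covers of $\Gamma$ by sets of $D$-diameter at most $\delta$. Thus $D$ restricts the sets, while their cost is measured by position. The function $\mu$ is nonincreasing. Cutting the routes into short arcs and using (D1) gives $\mu(\delta)\le2|A|$.

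Any sets that cover an arc $J$ have total cost at least $\operatorname{diam}J$. To see this, take two positions realizing $\operatorname{diam}J$ and map every point to its distance from the first. The image of $J$ is an interval of length $\operatorname{diam}J$. The image of each set $U$ lies in an interval of length $\operatorname{diam}U$.

Let $n_j$ be the number of forks at level $j$. We claim that

$$\mu(\rho/1000)-\mu(41\rho)\ge\frac{n_j\,r}{40000}.\tag{2}$$

Take any cover by sets of $D$-diameter at most $\delta=\rho/1000=r/20$. We reduce its cost by merging sets. Call a fork $P$ *crowded* if at least 5000 forks $P'$ of this level, including $P$, satisfy $D(v_P,v_{P'})\le10\rho$.

*Case 1: at least half of the forks are not crowded.* Greedily choose at least $n_j/10000$ of these forks whose points $v_P$ are pairwise more than $10\rho$ apart in $D$.

For a chosen fork, consider three arcs:

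- its outgoing arc;
- its returning arc;
- the part of its incoming arc from the far endpoint until the distance to $\gamma(a)$ first equals $r/2$.

Their diameters are at least $r$, $r$ and $r/2$. The first and third are more than $r/10$ apart in position, because $P$ is a fork. Moreover, $\varphi_P$ vanishes on these two arcs and is at least $\rho/2$ on the returning arc. So no set of the cover meets two of the three arcs, and the sets meeting them cost at least $5r/2$ in total.

All positions in these sets are within $r+r/100+\delta$ of $x_P$, so their union costs at most $2.12r$. Merging them saves at least $r/4$. By (D1) and (D2), the union lies within $D$-distance $4\rho$ of $v_P$. Hence different chosen forks merge different sets, and each union has $D$-diameter at most $8\rho$. The total saving is at least $n_jr/40000$.

*Case 2: at least half of the forks are crowded.* Choose a maximal family of crowded forks whose points $v_P$ are pairwise more than $20\rho$ apart in $D$, and call them centers. Assign every fork of this level that is within $20\rho$ of a center to a nearest center. All crowded forks are assigned. Each center receives every fork within $10\rho$ of it, and hence at least 5000 forks.

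By (D1) and (D3), no set of the cover meets the outgoing arcs of two forks of this level. For a center with $q$ assigned forks, merge all sets that meet their outgoing arcs. These sets cost at least $qr$. Their union has $D$-diameter, and hence cost, at most $41\rho=2050r\le qr/2$. The total saving is at least $n_jr/4$.

In both cases the new cover has $D$-diameters at most $41\rho$. Taking the infimum over the original cover proves (2). By monotonicity,

$$n_j2^j=\mathcal O\big(\mu(2^{j-10})-\mu(2^{j+6})\big).$$

The differences on the right are nonnegative, and their sum over $j$ telescopes to at most $16\cdot2|A|$. So the fork heights also total $\mathcal O(|A|)$. ∎

### A.2 Proof of Lemma 5

Call a window *realized* if the event in condition 1 occurs and $d(x,A_c)\ge f(x,c)$. Each window is realized with probability at least $\beta/2$.

Fix an outcome $A$, and apply Lemma 4 to the Lipschitz function

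$$\tilde f(x,\tau)=\min\{f(x,\tau),\,d(x,A_\tau)\}.$$

A realized window gives a peak $(x,a',b')$ with $a\le a'\le c\le b'\le b$ and height at least $\rho$. So for some $(y,\tau)\in\mathcal E$, writing $\Delta=\tilde f(y,\tau)\le f(y,\tau)$, we have $\tau\in[a,b]$, $d(x,y)\le\Delta/4$ and $\rho\le2\Delta$.

By condition 2, the realized windows have total $\lambda\rho$ at most $W\sum_{(y,\tau)\in\mathcal E}\tilde f(y,\tau)=\mathcal O(W|A|)$. Taking expectations proves the lemma. ∎

## B PROOFS OF ALGORITHM 1

### B.1 Proof of Lemma 1

Pool the $Nm$ routes, and let $Z_\tau$ be the set of their positions at time $\tau$. Let $f(x,\tau)$ be the least $r$ such that at least $(1-4\alpha)N$ pooled routes are within $r$ of $x$ at time $\tau$. This function is Lipschitz, and $f\le u$.

Fewer than $(1-4\alpha)N$ routes are strictly closer to $x$ than $f(x,\tau)$. So if $A$ is chosen uniformly from $A^1,\dots,A^N$, then

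$$\Pr[d(x,A_\tau)\ge f(x,\tau)]\ge4\alpha.\tag{3}$$

We gather routes into groups, move each group to a common point, and round the resulting flow. Set $L=18K$.

**The bundles.** A *bundle* has a fixed center $z$, a fixed radius $\rho$, and a set of member routes. A route belongs to at most one bundle at a time. A bundle starts with $(1-4\alpha)N$ members and never gains any. When fewer than $(1-5\alpha)N$ remain, it is dissolved and its members are released.

At time $\tau$, a bundle *covers* $x$ if

$$\rho\le L\,u(x,\tau)\quad\text{and}\quad d(x,z)\le3u(x,\tau)+2\rho.$$

For $\tau=1,\dots,n$, perform the following round.

1. Remove from each bundle the members farther than $2\rho$ from its center. We say they have *strayed*.
2. Process the points $x\in Z_\tau$ in nondecreasing order of $u(x,\tau)$. If no current bundle covers $x$, do the following.
   - Start at $z=x$. While some $z'\in Z_\tau$ has $d(z,z')\le f(z,\tau)$ and $f(z',\tau)<f(z,\tau)/2$, replace $z$ by $z'$.
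   - Create a bundle with center $z$ and radius $\rho=f(z,\tau)$, consisting of $(1-4\alpha)N$ routes within $\rho$ of $z$. Any of them that belonged to another bundle are *stolen* from it.

At time $n+1$, declare all remaining members stolen.

**Coverage.** Consider a bundle created for $x$. The search halves $f$ at every step, so $d(x,z)\le2f(x,\tau)\le2u(x,\tau)$ and $\rho\le u(x,\tau)$. The new bundle therefore covers $x$, and its members are within $3u(x,\tau)$ of $x$.

Suppose a member is stolen from a bundle with center $z'$ and radius $\rho'$. Then $d(x,z')\le3u(x,\tau)+2\rho'$. That bundle did not cover $x$, so

$$\rho'>L\,u(x,\tau).\tag{4}$$

Every bundle covering an earlier point of this round has radius at most $L\,u(x,\tau)$, so it loses no members. Thus all points of $Z_\tau$ are covered at the end of the round, and no membership ends in the round in which it begins.

Any $x\in\mathcal V$ is within $u(x,\tau)$ of some $x'\in Z_\tau$, and $u(x',\tau)\le2u(x,\tau)$. So after round $\tau$, every $x\in\mathcal V$ has a bundle center within

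$$\big(1+2(3+2L)\big)\,u(x,\tau).\tag{5}$$

**Cost of the memberships.** Give each membership a cost equal to the radius of its bundle. We show that the total cost is $\mathcal O(N\bar\Lambda/\alpha^2)$. Each bundle has at most $N$ memberships, and at least $\alpha N$ of them end by straying or theft. It suffices to bound the cost of these by $\mathcal O(N\bar\Lambda/\alpha)$.

A member that strays has traveled more than $\rho$ since joining. The memberships of one route have disjoint time interiors, so strays cost at most $N\bar\Lambda$ in total.

Now fix a route $\gamma$. List in time order its memberships of positive radius that end in theft. Let the $q$-th have radius $\rho_q$, begin at time $c_q$, and end at time $b_q$. Set $b_0=\rho_0=0$. Then $b_{q-1}\le c_q<b_q$, and

$$f(\gamma(c_q),c_q)\ge\rho_q/2,\qquad u(\gamma(b_q),b_q)\le4\rho_q/L.\tag{6}$$

The first inequality is the stopping rule of the search. For the second, a route stolen on behalf of $x$ is within $3u(x,b_q)$ of $x$. Its own empirical radius is therefore at most $4u(x,b_q)$, and (4) applies. The second inequality also holds when $b_q\in\{0,n+1\}$, because all routes are then at $o$.

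Call $q\ge1$ *rising* if $\rho_{q-1}\le2\rho_q$. The first index is rising, and at every non-rising index the radius more than halves. So $\sum_q\rho_q$ is at most twice the sum over rising indices.

The rising indices for which $\gamma$ travels at least $\rho_q/L$ during $[b_{q-1},b_q]$ contribute at most $L|\gamma|$. For each remaining rising index, create a window with point $x=\gamma(c_q)$, times $b_{q-1}\le c_q\le b_q$, size $\rho_q/2$, and weight $1/N$.

We apply Lemma 5 to the windows of all routes, with $\beta=4\alpha$. Its hypotheses on $f$ and on the sizes hold by (3) and (6).

*Condition 1.* By (6) and the Lipschitz property, both $u(x,b_{q-1})$ and $u(x,b_q)$ are at most $9\rho_q/L=(\rho_q/2)/K$. So $A$ has a vehicle this close to $x$ at both times with probability at least $1-2\alpha$.

*Condition 2.* Consider a window counted for $(y,\tau,\Delta)$. Then $\rho_q\le4\Delta$, so at time $\tau$ its route is within

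$$\Delta/4+4\Delta/L<\Delta\le f(y,\tau)$$

of $y$. There are fewer than $N$ such routes. Each has at most two windows containing $\tau$, and each of these has size at most $2\Delta$. So condition 2 holds with $W=4$.

Lemma 5 now gives $\sum\rho_q/(2N)=\mathcal O(\bar\Lambda/\alpha)$, where the sum is over all windows. This proves the claimed bound on the memberships.

**Rounding.** Modify each route as follows. If it is a member of a bundle after round $\tau$, place it at that bundle's center at time $\tau$. The modified route is obtained from the original by inserting a round trip to the center at the start of each membership and then shortcutting. Each round trip has length at most $2\rho$. The modified routes therefore have total length $\mathcal O(N\bar\Lambda/\alpha^2)$.

Form the layered network with nodes $(z,\tau)$, where $z$ ranges over the positions of all routes and $0\le\tau\le n+1$. Consecutive layers are completely connected, with distances as costs. Send $1/((1-5\alpha)N)$ units of flow along each modified route. Add flow that stays at $o$ until the total value is $\lceil m/(1-5\alpha)\rceil$.

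This flow costs $\mathcal O(\bar\Lambda/\alpha^2)$. It sends at least one unit through $(z,\tau)$ whenever $z$ is a bundle center after round $\tau$. Impose these requirements as lower bounds on the nodes. A minimum-cost flow problem with integer bounds has an integral optimum, so we obtain an integral flow of the same value and no greater cost.

Decompose this flow into routes to obtain $Y$. It has a vehicle at every bundle center, and (5) gives the distance bound. All steps take polynomial time. ∎

### B.2 Proof of Lemma 2

Write $h=h^X$ and $A=A^X(S)$, where $S$ is a $\theta$-subsample. Then $|A|\le\Lambda(X)$. Let $g$ be the least integer with $(1-\theta)^g\le\theta/4$, and set

$$M=\lceil4\theta^{-2}\ln(4/\theta)\rceil,\qquad\kappa=\frac{\theta}{4M}.$$

Then $g=\mathcal O(\theta^{-1}\log(1/\theta))$, $(1-\theta)^{g-1}>\theta/4$, and $\kappa<\theta^2/4$.

Ignore the indices with $h(x_i,i)=0$ in the sum. For the others, let $\rho_i$ be the largest integer power of two not exceeding $h(x_i,i)$, and let $\delta_i=\rho_i/(2K)$. It suffices to bound $\sum_i\rho_i$.

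**Cheap indices.** Let $B_i$ be the event that $i\in S$ and its incoming or outgoing move is longer than $\delta_i$. Each move is incident to at most two indices, so

$$\sum_i\delta_i\Pr[B_i]\le2\Lambda(X).$$

Call $i$ *cheap* if $\Pr[B_i]\ge\kappa$, and *expensive* otherwise. The cheap indices contribute at most $4K\Lambda(X)/\kappa$ to $\sum_i\rho_i$.

**Windows for expensive indices.** Call $j\in I\setminus\{i\}$ a *neighbor* of $i$ if $d(x_i,x_j)\le2\delta_i$. Let $b_i$ be the $g$-th neighbor after $i$, or $n+1$ if there are fewer than $g$. Let $a_i$ be the $g$-th neighbor before $i$, counting backward, or $0$ if there are fewer than $g$.

Give each expensive $i$ a window with point $x_i$, times $a_i\le i\le b_i$, size $\rho_i$, and weight 1. We apply Lemma 5 with $f=h$ and $\beta=\theta$.

*Condition 1.* If $b_i\le n$, then with probability at least $1-\theta/4$ one of the $g$ neighbors in $(i,b_i]$ belongs to $S$. At that time, $A$ has a vehicle within $2\delta_i=\rho_i/K$ of $x_i$.

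If $b_i=n+1$, consider the event that $i\in S$ and no later neighbor is in $S$. Its probability exceeds $\theta^2/4>\Pr[B_i]$, so it contains an outcome outside $B_i$. In that outcome, the outgoing move of $i$ has length at most $\delta_i$. It cannot end at an index of $S$, since that index would be a later neighbor. It therefore ends at the depot, and $d(x_i,o)\le\delta_i$. Hence, in every outcome, $A$ has a vehicle close enough to $x_i$ at time $n+1$.

The same argument applies to $[a_i,i]$. A union bound gives condition 1.

*Condition 2.* Fix $y,\tau$ and $0<\Delta\le h(y,\tau)$. Fix also a power of two $\rho\le2\Delta$, and let $\delta=\rho/(2K)$. Let $Q$ be the set of expensive indices with

$$\rho_i=\rho,\qquad\tau\in[a_i,b_i],\qquad d(x_i,y)\le\Delta/4.$$

We claim that $|Q|<2(g+1)M$. Suppose not. Then $Q$ has at least $(g+1)M$ indices on one side of $\tau$, where the two sides are $i\le\tau$ and $i>\tau$.

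On that side, repeatedly choose the remaining index farthest in time from $\tau$, and delete it together with its remaining neighbors. Since $\tau\in[a_i,b_i]$, each step deletes at most $g+1$ indices. We obtain $M$ chosen indices whose points are pairwise more than $2\delta$ apart.

For each chosen $i$, let

$$N_i=\{j\in I:\ j\text{ lies strictly between }i\text{ and }\tau,\ \ d(x_j,x_i)\le\delta\}.$$

Then $|N_i|\le g-1$, and the sets $\{i\}\cup N_i$ are pairwise disjoint. The events

$$F_i=\{i\in S\text{ and }S\cap N_i=\emptyset\}$$

are therefore independent, and each has probability at least $\theta^2/4$. The probability that none occurs is at most $e^{-M\theta^2/4}\le\theta/4$. The probability that $B_i$ occurs for some chosen $i$ is at most $M\kappa=\theta/4$. So with probability at least $1-\theta/2$, some chosen $i$ satisfies $F_i$ but not $B_i$.

Consider the vehicle serving such an $i$. Its previous and next stops are within $\delta$ of $x_i$. By $F_i$, neither stop occurs strictly between $i$ and $\tau$. Since the schedule is lazy, at time $\tau$ the vehicle is at $x_i$ or at one of these two stops. Hence

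$$d(y,A_\tau)\le\Delta/4+\delta<\Delta.$$

This gives $\Pr[d(y,A_\tau)\ge\Delta]\le\theta/2$, contradicting $\Delta\le h(y,\tau)$. The claim follows.

The powers of two up to $2\Delta$ sum to at most $4\Delta$. So condition 2 holds with $W=8(g+1)M$.

By Lemma 5, the expensive indices contribute $\mathcal O(gM/\theta)\Lambda(X)$. Adding the cheap indices gives $\mathcal O(\theta^{-4}\log^2(1/\theta))\Lambda(X)$. ∎

### B.3 Proof of Lemma 3

Let $X'=X[i\leftarrow z]$ and $r=h^{X'}(z,i)$. Draw a $\theta$-subsample $S$ of $I\cup\{i\}$, so that $S\cap I$ is a $\theta$-subsample of $I$. Unless $i\in S$, the schedules $A^X(S\cap I)$ and $A^{X'}(S)$ are identical. By the definition of $r$,

$$\Pr[d(z,A^X(S\cap I)_i)>r]\le\theta+\Pr[d(z,A^{X'}(S)_i)>r]\le2\theta.$$

The event $u(z,i)>r$ requires more than $\alpha N=3\theta N$ of the $N$ independent schedules to have no vehicle within $r$ of $z$ at time $i$. By Hoeffding's inequality, this has probability at most $e^{-2N\theta^2}\le1/n$.

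In every outcome, all vehicles stay within $\Lambda(X)$ of $o$, so $u(z,i)\le d(z,o)+\Lambda(X)$. The lemma follows. ∎

### B.4 Proof of Theorem 1

Since $\alpha\le\varepsilon/10$, we have $1/(1-5\alpha)\le1+\varepsilon$, which gives the fleet size. The running time is polynomial because $N=\mathcal O(\varepsilon^{-2}\log(2n))$.

Fix a data set $X$ and a sequence of points $z=(z_1,\dots,z_n)$. Every $A^j$ has length at most $\Lambda(X)$, and $d(z_i,o)\le\Lambda(z)$. So Lemmas 1 and 3 give, in expectation over the subsamples,

$$\mathbb E\Big[|Y|+\sum_i d(z_i,Y_i)\Big]=\mathcal O\Big(\varepsilon^{-2}\Lambda(X)+\Lambda(z)+\sum_i h^{X[i\leftarrow z_i]}(z_i,i)\Big).\tag{7}$$

Now let $X$ and $z$ be independent sequences with the same product distribution. For each $i$, the pair $(X[i\leftarrow z_i],z_i)$ has the same distribution as $(X,x_i)$. By Lemma 2,

$$\sum_i\mathbb E\big[h^{X[i\leftarrow z_i]}(z_i,i)\big]=\mathbb E\Big[\sum_i h^X(x_i,i)\Big]=\mathcal O(C_\varepsilon)\,\mathbb E[\Lambda(X)].$$

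Since $\mathbb E[\Lambda(X)]=\mathbb E[\Lambda(z)]$, inequality (7) becomes

$$\mathbb E\Big[|Y|+\sum_i d(z_i,Y_i)\Big]=\mathcal O(C_\varepsilon)\,\mathbb E[\Lambda(z)].\tag{8}$$

Take $X=s'$ and $z=s$, and substitute (8) into (1). Both $\Lambda(s)$ and $\sum_i d(s_i,t_i)$ are at most $\mathrm{OPT}(R)$, which proves the theorem. ∎

## C REMAINING PROOFS

**Proof of Theorem 2.** Let $I$ be the set of shown indices and $X=(s_i)_{i\in I}$. Then $\Lambda(X)\le\Lambda(s)\le\mathrm{OPT}(R)$. The set $I\cup\{i\}$ has the distribution of $I$ conditioned on $i\in I$. By Lemma 2,

$$\sum_{i=1}^n\mathbb E\big[h^{X[i\leftarrow s_i]}(s_i,i)\big]=\frac1p\,\mathbb E\Big[\sum_{i\in I}h^X(s_i,i)\Big]=\mathcal O(C_\varepsilon/p)\,\mathrm{OPT}(R).$$

Apply (7) with $z=s$, and then (1). ∎

**Proof of Theorem 3.** Couple each $s_i$ with a point $z_i$ that has the source distribution of $\mathcal P_i'$ and satisfies $\mathbb E[d(s_i,z_i)]=\eta_i$. Choose these couplings independently of each other and of the samples. Then (8) applies to $X=s'$ and $z$.

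We have $d(s_i,Y_i)\le d(s_i,z_i)+d(z_i,Y_i)$. Serving $z$ with the vehicle assignment that is optimal for $s$ gives

$$\Lambda(z)\le\Lambda(s)+2\sum_i d(s_i,z_i).$$

Substituting these bounds and (8) into (1) proves the first statement.

For the second, simulate both algorithms. Let $c_1(i)$ and $c_2(i)$ be the distances they have driven through request $i$. While the smaller is zero, follow an algorithm of zero cost. Afterward, let $\ell$ be the least integer with $\min\{c_1(i),c_2(i)\}\le2^\ell$. Follow the first algorithm if $c_1(i)\le2^\ell$, and the second otherwise.

Each value of $\ell$ produces at most two stretches in which one algorithm is followed. Begin a stretch at the depot, replay the earlier moves of the chosen algorithm, follow it, and return to the depot at the end. This costs at most $2\cdot2^\ell$. If $\ell^*$ is the final value of $\ell$, the total cost is at most

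$$8\cdot2^{\ell^*}\le16\min\{c_1(n),c_2(n)\}.\qquad∎$$

**Proof of Proposition 1.** Let $q=m'-m+1$. Take the uniform metric on $T=m'+q$ points, one of which is the depot. Let each $s_i=t_i$ be uniformly random. Every request finds no online vehicle at its location with probability at least $q/T$, so $\mathbb E[\mathrm{ALG}]\ge nq/T$.

Split the sequence greedily into maximal phases containing at most $m$ distinct points. During each phase, the offline fleet occupies $m$ distinct points that include all points requested in that phase. Each change of phase then costs at most $T-m<2q$.

In the infinite request sequence, the phase lengths are i.i.d., with mean at least

$$\sum_{j=0}^{m-1}\frac{T}{T-j}\ge T\ln\Big(1+\frac m{2q}\Big).$$

By the elementary renewal theorem, as $n\to\infty$,

$$\mathbb E[\mathrm{OPT}(R)]\le(1+o(1))\,\frac{2qn}{T\ln(1+m/(2q))}.$$

Dividing the two bounds proves the proposition. ∎
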